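# Tight Dependence on Class Count and Batch Size in PAC-Bayesian Certificates for Joint Embedding Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for self-supervised encoders are usually assembled in two steps: a generalization bound for the pretext loss, followed by a transfer bound to the downstream loss. Wasserer, Fleissner and Ghoshdastidar (2026) carry this out for unit-norm joint embedding losses and $C$ balanced classes. Their transfer to the squared loss weights the contrastive term $C$ times as heavily as the invariance term. Their PAC-Bayesian bound then needs on the order of $C^2$ unlabeled pairs per nat of KL divergence.

We determine how far this can be improved for VICReg and the Spectral Contrastive loss, at that weighting and for batches of size $r$. At constant accuracy and confidence, the worst-case number of pairs per nat is:

- $\Theta(C)$ for certifying the posterior mean of the pretext loss;
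- $\Theta(\sqrt C+C/r)$ if the loss of each encoder is first clipped at the trivial level;
- $\Theta(1+C/r)$ for certifying the downstream loss directly, with the augmentation term of the transfer bound taken as given.

All three upper bounds use the same empirical pretext loss. The lower bounds assume $C\ge4$, embedding dimension at least $C$ and a budget of at least four nats. They hold for every certificate computed from within-batch similarities and the budget. Thus, for $r\ge C$, the usual two-step argument necessarily loses a factor of order $C$, while the direct bound has no dependence on $C$ in its complexity term.

**Keywords:** Self-supervised learning, PAC-Bayes bounds, lower bounds, U-statistics, batch size

## 1. Introduction

A self-supervised encoder is trained on one task and judged on another. Theory has mirrored this split since Arora et al. (2019). One first shows that the empirical pretext loss controls the population pretext loss, and then that the latter controls the loss of a linear probe (HaoChen et al., 2021; Cabannes et al., 2023). PAC-Bayesian versions of the first step make the resulting certificates computable (Nozawa et al., 2020; van Elst and Ghoshdastidar, 2025).

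Wasserer et al. (2026) supply both steps for VICReg, Barlow Twins (BT) and the Spectral Contrastive loss (SCL). Their transfer bound for the squared loss requires the contrastive weight $\lambda$ and the invariance weight $\beta$ to satisfy $\lambda=C\beta$, which they call the *SL-ratio*.

This requirement pulls against the first step. The contrastive term of a good encoder has size $1/C$ and is multiplied by $C$, so it has to be estimated very accurately. At the SL-ratio, their complexity term has coefficient $4+2C$. The effect is visible already for ten classes. Their Table 2 reports downstream certificates $0.252$, $1.271$ and $2.589$ at the SL-ratio, whereas the zero classifier has loss below $0.2$, $1$ and $2$, respectively.

It is natural to ask whether a sharper concentration inequality removes the dependence on $C$. We show that it can remove only part of it. The remainder comes from passing through the population pretext loss. That loss is sensitive to rare collapsed encoders and to small collapsed clusters of inputs. Both are cheap to hide from a sample, and neither does much harm to the probe.

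| Quantity certified from the empirical pretext loss | Pairs per nat | Matching lower bound |
|---|---|---|
| Posterior mean of the pretext loss (Wasserer et al., 2026) | $C^2$ | × |
| Posterior mean of the pretext loss (here) | $C$ | ✓ |
| Pretext loss clipped for each encoder (here) | $\sqrt C+C/r$ | ✓ |
| Downstream squared loss minus the augmentation term (here) | $1+C/r$ | ✓ |

*Table 1: Worst-case sample cost for VICReg and SCL at the SL-ratio, up to constants, at constant accuracy and confidence.*

Several earlier results are close to ours. PAC-Bayes-kl bounds for U-statistics (Ralaivola et al., 2010), applied to the contrastive term, already lead to the order in the second row. Our contribution to that row is the lower bound. Hieu and Ledent (2026) reduce the dependence on the number of classes for *supervised* contrastive risks, and Lei et al. (2023) reduce the dependence on the number of negatives. Both bound the contrastive risk itself. Saunshi et al. (2022) prove lower bounds for population-level transfer under disjoint augmentations, whereas our obstructions are statistical. To our knowledge, the last two rows and the three lower bounds are new.

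**Contribution.** We work with unit-norm encoders, balanced classes and the SL-ratio.

- We prove that the transfer bound remains true after the contrastive kernel is *capped*, so that no input has average similarity above $2/C$ (Lemma 2).
- We derive the three upper bounds of Table 1 from one lower-tail inequality (Theorem 3). This includes an explicit downstream certificate (Corollary 4).
- We construct posteriors that look exactly like the one-hot encoder on every batch but have large population risk. They match all three upper bounds (Theorem 5 and Corollary 6).
- We show that for the BT loss itself, with $r=2$, the coefficient of Wasserer et al. already has the optimal order (Proposition 7).

## 2. Preliminaries

**Tasks and Encoders.** A task draws an anchor with a label $y$, uniform on $\{1,\dots,C\}$ with $C\ge2$. It then draws two views $z=(x,x^+)$ that are i.i.d. given the anchor. As in the proof of the transfer bound of Wasserer et al., the downstream example is $(x,y)$. For an encoder $f$ with values in $\mathbb S^{d-1}$, put
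$$a=\mathbb E[f(x)^\top f(x^+)],\qquad \Sigma=\mathbb E[f(x)f(x)^\top],\qquad q=\|\Sigma\|_F^2,\qquad \mu_c=\mathbb E[f(x)\mid y=c].$$
Conditional independence gives $a\in[0,1]$. With $e_y$ the one-hot label, the loss of the best linear probe and the augmentation term are
$$L^*(f)=\inf_W\mathbb E\|Wf(x)-e_y\|^2\le1,\qquad \sigma'(f)=\mathbb E\,|f(x)^\top(f(x^+)-\mu_y)|.$$

**Pretext Losses.** The sample consists of $n$ i.i.d. pairs, divided in advance into batches of size $r\ge2$, where $r$ divides $n$. A *kernel* is a symmetric measurable function $k(z,z')\in[0,1]$. Its *mean* is $\mathbb E\,k(z,z')$ for independent $z,z'$, and its *degree* is $\bar k(z)=\mathbb E_{z'}k(z,z')$. Its *batch average* $\hat k$ is its average over the $n(r-1)/2$ unordered pairs of distinct sample indices that share a batch.

Let $(u,u^+)$ and $(v,v^+)$ be the embeddings of $z$ and $z'$. The contrastive kernel $k_f$ is
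$$\text{VICReg: }\ \tfrac14\big[(u^\top v)^2+(u^\top v^+)^2+(u^{+\top}v)^2+(u^{+\top}v^+)^2\big],\qquad \text{SCL: }\ \tfrac12\big[(u^\top v^+)^2+(u^{+\top}v)^2\big].$$
In both cases the mean is $q$, and
$$\bar k_f(z)=\tfrac12\big(u^\top\Sigma u+u^{+\top}\Sigma u^+\big)\le\sqrt q.\tag{1}$$
Let $\hat a$ be the sample mean of $f(x)^\top f(x^+)$. At the SL-ratio, after division by $\beta$ and a constant shift, the population and empirical pretext losses are
$$T(f)=1-2a+Cq,\qquad \hat T(f)=1-2\hat a+C\hat k_f\ \ge-1.$$
For a distribution $Q$ over encoders, we write $T(Q)=\mathbb E_{f\sim Q}T(f)$, and likewise for $\hat T$, $L^*$ and $\sigma'$. When views determine the label, the one-hot encoder $f^\circ(x)=e_y$ has $T=L^*=\sigma'=0$.

**The Two-Step Certificate.** In this notation, Corollary 8 of Wasserer et al. states that $L^*(f)\le T(f)+2\sigma'(f)$. Their Corollary 5 states that, for a data-free prior $P$, with probability at least $1-\delta$ all $Q$ satisfy
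$$T(Q)\le\hat T(Q)+(4+2C)\sqrt{\frac{\mathrm{KL}(Q\|P)+\log(2n/\delta)}{2(n-1)}}.\tag{2}$$
A bound of $1$ or more on $T$ says nothing about $L^*$. We therefore consider three targets:
$$R_1(Q)=\min\{1,T(Q)\},\qquad R_2(Q)=\mathbb E_{f\sim Q}\min\{1,T(f)\},\qquad R_3(Q)=L^*(Q)-2\sigma'(Q).$$
They satisfy $R_3\le R_2\le R_1$, so a bound on any of them is a downstream guarantee. The two-step argument bounds $R_1$. Applying the transfer bound to each encoder before averaging requires only $R_2$. The final goal is $R_3$. Define
$$\Gamma_1=C,\qquad \Gamma_2=\sqrt C+C/r,\qquad \Gamma_3=1+C/r.$$

## 3. Optimal Certificates at the SL-Ratio

We first show that the lower tail of a contrastive term is governed by its largest degree, and that large degrees can be discarded. We then derive the upper bounds and the matching constructions. Unless stated otherwise, all results hold for both VICReg and SCL.

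### 3.1. Capping the Contrastive Kernel

**Lemma 1 (Lower tail under a degree bound)** *Let $k$ be a kernel with mean $q$ and degree at most $D$ almost everywhere. For all $s\ge0$,*
$$\log\mathbb E\,e^{s(q-\hat k)}\le\frac{s^2}{2n}\,q\Big(8D+\frac2{r-1}\Big).$$

**Proof** See Appendix A. ■

Lemma 1 is a tool in the tradition of Janson (1990), whose differentiation argument we combine with an induction of local-lemma type. Related inequalities for U-statistics appear in Giné et al. (2000) and Maurer (2022). The main new ingredient of the upper bounds is part (ii) of the next lemma.

**Lemma 2 (Transfer with a capped kernel)** *For every encoder $f$:*

*(i) There is a kernel $k'\le k_f$ with mean $q'\le2/C$ and degree at most $\sqrt{2/C}$ such that $\min\{1,T(f)\}=1-2a+Cq'$.*

*(ii) There is a kernel $k'\le k_f$ with degree at most $2/C$, and hence mean $q'\le 2/C$, such that $L^*(f)-2\sigma'(f)\le1-2a+Cq'$.*

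**Proof sketch.** Part (i) follows by rescaling $k_f$. For (ii), take a subkernel of largest mean subject to the cap. It agrees with $k_f$ on the set of unsaturated inputs, and the contrastive mass of this set controls the probe there. The saturated inputs contribute twice their probability to $Cq'$, which pays for ignoring them. The full proof is in Appendix B.

Maximal degree-bounded subgraphs are used in a similar way in node-private graph statistics (Kasiviswanathan et al., 2013). The capped kernel depends on the unknown distribution, but it never has to be computed, because $\hat k'\le\hat k_f$.

### 3.2. PAC-Bayesian Upper Bounds

**Theorem 3 (Upper bounds)** *Fix $j\in\{1,2,3\}$, a task, a data-free prior $P$, a budget $\kappa>0$ and $\delta\in(0,1)$. Let $K=\kappa+\log(1/\delta)$. With probability at least $1-\delta$, every $Q$ with $\mathrm{KL}(Q\|P)\le\kappa$ satisfies*
$$R_j(Q)\le\hat T(Q)+12\sqrt{\Gamma_jK/n}.$$

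**Proof sketch.** Apply Lemma 1 with degree bounds $1$, $\sqrt{2/C}$ and $2/C$, respectively, and change measure from $P$ to $Q$. See Appendix C.

Keeping track of constants and removing the fixed budget gives a replacement for the two-step certificate.

**Corollary 4 (Direct downstream certificate)** *For every task and data-free prior $P$, with probability at least $1-\delta$, every $Q$ satisfies*
$$L^*(Q)\le\hat T(Q)+2\sigma'(Q)+\Big(4+4\sqrt{8+\tfrac{C}{r-1}}\Big)\sqrt{\frac{\mathrm{KL}(Q\|P)+1+\log(n/\delta)}{2n}}.$$

**Proof** See Appendix C. ■

Take the batch size $r=250$ used by Wasserer et al. For $C=10$, $100$ and $1000$, the coefficient in Corollary 4 is about $15.3$, $15.6$ and $17.9$. The coefficient in (2) is $24$, $204$ and $2004$.

### 3.3. Lower Bounds

The *batch Gram matrices* of an encoder record the inner products among the $2r$ embedded views of each batch. They determine $\hat T$.

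**Theorem 5 (Lower bounds)** *Let $C\ge4$, $d\ge C$, $\kappa\ge4$ and $j\in\{1,2,3\}$, and let $r\ge2$ divide $n$. There are a task with label-preserving augmentations and a data-free prior $P$ with the following properties.*

*(a) Suppose $n\le\Gamma_j\kappa/1200$. With probability at least $9/10$, there is a posterior $Q$ with $\mathrm{KL}(Q\|P)\le\kappa$ such that every encoder in its support has the same batch Gram matrices as $f^\circ$. Yet $R_j(Q)=1$ if $j\in\{1,2\}$, and $R_j(Q)\ge1/2$ if $j=3$.*

*(b) In the same range, with probability at least $1/10$, such a posterior exists and satisfies $R_j(Q)-\hat T(Q)\ge1/4$.*

*(c) Suppose $j\in\{1,2\}$, $n>\Gamma_j\kappa/1200$ and $\kappa\ge2\cdot10^5$. With probability at least $2/5$, there is a posterior $Q$ with $\mathrm{KL}(Q\|P)\le\kappa$ and*
$$R_j(Q)-\hat T(Q)\ge\tfrac1{70}\sqrt{\Gamma_j\kappa/n}.$$

**Proof sketch.** Each term of Table 1 corresponds to a defect that the posterior can hide.

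- An encoder that collapses a constant fraction of the inputs has $T$ of order $C$, and hiding this costs about $n$ nats. Giving it posterior weight of order $1/C$ spoils $R_1$ at a cost of order $n/C$.
- A collapsed cluster of mass about $1/\sqrt C$ raises $T$ by one. Keeping the sample out of it costs about $n/\sqrt C$ nats, and this spoils $R_2$.
- Merging the classes in small groups spoils all three targets. It is visible only at sample points that meet their own group within a batch, so hiding it costs about $n\min\{1,r/C\}$ nats.

The full proof is in Appendix D.

Fix $n,r,C,d$ and $\delta$. A *certificate for $R_j$* is any function $\Phi$ of the budget $\kappa$ and of the law of the batch Gram matrices under $Q$, subject to the following requirement. For every task, prior and $\kappa$, with probability at least $1-\delta$, all $Q$ with $\mathrm{KL}(Q\|P)\le\kappa$ satisfy $R_j(Q)\le\Phi$. The bounds in (2) and Theorem 3 are certificates.

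**Corollary 6 (Optimality)** *Let $C\ge4$ and $d\ge C$.*

*(i) Let $\delta\le1/10$, $\kappa\ge4$ and $n\le\Gamma_j\kappa/1200$. Evaluate any certificate for $R_j$, with budget $\kappa$, on the one-hot encoder, whose true value of $R_j$ is $0$. With probability at least $4/5$, the result is at least $1$ if $j\in\{1,2\}$, and at least $1/2$ if $j=3$.*

*(ii) Let $0.01\le\delta<0.1$ and $n\ge\Gamma_j$. If $\hat T(Q)+G\sqrt{(\kappa+\log(1/\delta))/n}$ is a certificate for $R_j$, with $G$ independent of $\kappa$, then $G\ge\sqrt{\Gamma_j}/140$.*

**Proof** For (i), intersect the event of Theorem 5(a) with the event on which $\Phi$ is valid. The posterior there supplies $\Phi$ with the same input as $f^\circ$. This input depends only on the labels, so its law is the same for every task on which $f^\circ$ is defined.

For (ii), apply Theorem 5(b) with $\kappa=1200n/\Gamma_j\ge1200$. Its event meets the validity event, so $1/4\le G\sqrt{1.01\kappa/n}=G\sqrt{1212/\Gamma_j}$. ■

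For BT, the transfer bound of Wasserer et al. contains an extra term $\zeta$, which they estimate from data. An unbiased estimator is the batch average of
$$\tfrac14\big[(u^\top v-u^{+\top}v^+)^2+(u^\top v^+-u^{+\top}v)^2\big].$$
Adding it to the empirical BT contrastive term gives exactly $\hat k_f$ for VICReg. All results above therefore apply to BT with this correction. Without the correction, the improvement is unavailable for the smallest batches.

**Proposition 7 (Barlow Twins)** *Let $\mathcal L_{\rm BT}$ and $\hat{\mathcal L}_{\rm BT}$ be the BT losses of Wasserer et al., with $\lambda=1$ and $\beta=1/C$. Let $r=2$ and $\kappa\ge2$. There are a task and a data-free prior such that, with probability at least $19/20$, some $Q$ with $\mathrm{KL}(Q\|P)\le\kappa$ satisfies*
$$\big(\mathcal L_{\rm BT}(Q)-\hat{\mathcal L}_{\rm BT}(Q)\big)/\beta\ \ge\ C\min\{1,\sqrt{\kappa/n}\}.$$

**Proof** See Appendix E. ■

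## 4. Discussion and Future Work

At the SL-ratio, the pretext bound (2) can be improved from $C^2$ to $C$ pairs per nat and, in the worst case, no further. Additional savings require a change of target, and the downstream loss is the cheapest of the three. We close with consequences and limitations.

**Choice of batch size.** Larger batches never improve the order for $R_1$. They help $R_2$ until $r\approx\sqrt C$, and $R_3$ until $r\approx C$. The batches used to evaluate a certificate need not be those used in training, so one may take $r=n$. The threshold for $R_3$ is then $n\asymp\kappa+\sqrt{C\kappa}$, which can be far below the number of classes. The same expression governs high-confidence uniformity testing, with $\kappa$ in the role of $\log(1/\delta)$ (Diakonikolas et al., 2018).

**Class imbalance.** The upper bounds hold for any class prior $(\pi_c)$ if $C$ is replaced throughout by $1/\min_c\pi_c$. In Appendix B, one uses $\Lambda=\sum_c\pi_c\mu_c\mu_c^\top$, which gives $L^*\le1-(\min_c\pi_c)\operatorname{tr}H$. Nothing else changes.

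**Labels.** As in Wasserer et al., both $\sigma'$ and the optimal probe are population objects. We do not account for the labels needed to estimate them.

**Scope of the lower bounds.** The constructions are worst-case and use finite priors, so a particular family of Gaussian priors over networks may admit better bounds. The constants are not optimized, and we report no experiments. For $R_1$ and $R_2$, the rate in Theorem 3 is matched at every $n$ once $\kappa$ exceeds a universal constant and $\delta<1/10$ is fixed. For $R_3$, we have matched the sample-size threshold and the coefficient of $\sqrt{K/n}$. Whether the gap for $R_3$ decays faster far above the threshold remains open.

## Appendix A. Proof of Lemma 1

We first treat one batch. Define
$$S_i=\sum_{l<l'\le i}k(z_l,z_{l'}),\qquad Z_i=\mathbb E\,e^{-tS_i},\qquad V=1+4(r-2)D,$$
so that $Z_0=Z_1=1$. Fix $t\in[0,1/V]$. Let $\mathbb E_i$ denote expectation over $(z_1,\dots,z_i)$ after reweighting by $e^{-tS_i}/Z_i$. Dropping the terms of $S_i$ that contain $z_l$ shows that the reweighted marginal of $z_l$ has density at most $Z_{i-1}/Z_i$.

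We claim that $Z_{i-1}\le2Z_i$ for $1\le i\le r-2$. The claim holds for $i=1$. Suppose it holds for some $i<r-2$. Using $e^{-x}\ge1-x$ and $q\le D$,
$$\frac{Z_{i+1}}{Z_i}=\mathbb E_i\,\mathbb E_z\,e^{-t\sum_{l\le i}k(z,z_l)}\ \ge\ 1-t\sum_{l\le i}\mathbb E_i\,\bar k(z_l)\ \ge\ 1-2tiq\ \ge\ \frac12.$$
This proves the claim. In particular, $\mathbb E_{r-2}\,k(z,z_l)\le2D$ for almost every $z$ and each $l\le r-2$.

By symmetry and the inequality $Z_r\le Z_{r-2}$,
$$\begin{aligned}
-\frac{d}{dt}\log Z_r&=\binom r2\frac{\mathbb E[k(z_{r-1},z_r)e^{-tS_r}]}{Z_r}\\
&\ge\binom r2\,\mathbb E_{z,z'}\,\mathbb E_{r-2}\Big[k(z,z')\Big(1-tk(z,z')-t\sum_{l\le r-2}\big(k(z,z_l)+k(z',z_l)\big)\Big)\Big]\\
&\ge\binom r2\,q\,(1-tV).
\end{aligned}$$
Integrating gives
$$\log Z_r\le-\binom r2q\,\big(t-Vt^2/2\big)\qquad\text{for }t\in[0,1/V].$$
This extends to all $t\ge0$, because $Z_r$ is nonincreasing in $t$ and $t-Vt^2/2$ is maximal at $t=1/V$.

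Finally, let $N=n(r-1)/2$ and $t=s/N$. The batches are independent, so
$$\log\mathbb E\,e^{s(q-\hat k)}\le\frac{s^2qV}{2N}\le\frac{s^2}{2n}\,q\Big(8D+\frac2{r-1}\Big).\qquad■$$

## Appendix B. Proof of Lemma 2

**Part (i).** Let $\theta=\min\{1,2a/(Cq)\}$ and $k'=\theta k_f$. Then $q'=\min\{q,2a/C\}\le2/C$, so $1-2a+Cq'=\min\{T(f),1\}$. By (1), the degree of $k'$ is at most $\theta\sqrt q\le\sqrt{q'}\le\sqrt{2/C}$.

**Part (ii): the capped kernel.** Call $(x,x^+)\mapsto(x^+,x)$ the *swap*. It preserves the law of $z$, and swapping both arguments preserves $k_f$. Consider all kernels $k'\le k_f$ that are invariant under swapping both arguments and have degree at most $2/C$. They form a nonempty, bounded, closed and convex subset of $L^2$, which is therefore weakly compact. Let $k'$ maximize the mean over this set, and put
$$S=\{z:\bar k'(z)<2/C\}.$$
Up to null sets, $S$ is swap-invariant.

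We claim that $k'=k_f$ almost everywhere on $S\times S$. Otherwise, for some $\eta\in(0,1)$, the difference $k_f-k'$ has positive integral over $S_\eta\times S_\eta$, where $S_\eta=\{\bar k'\le2/C-\eta\}$. Then $k'+\eta(k_f-k')\mathbf 1_{S_\eta\times S_\eta}$ is admissible and has a larger mean, which is a contradiction.

Let $\Sigma_S=\mathbb E[\mathbf 1_S(z)f(x)f(x)^\top]$. By swap invariance, replacing $x$ by $x^+$ gives the same matrix. Hence, for both losses, the integral of $k_f$ over $S\times S$ is $\|\Sigma_S\|_F^2$. Since $\bar k'=2/C$ outside $S$,
$$Cq'=C\,\mathbb E[\mathbf 1_S\bar k']+2\,\mathbb P(S^c)\ \ge\ C\|\Sigma_S\|_F^2+2\,\mathbb P(S^c).\tag{3}$$

**Part (ii): the probe.** Let $\Lambda=\frac1C\sum_c\mu_c\mu_c^\top$. By Jensen's inequality, $\Lambda\preceq\Sigma$. Put $H=\Sigma^{\dagger/2}\Lambda\Sigma^{\dagger/2}$, where $\dagger$ denotes the pseudoinverse. Then $0\preceq H\preceq I$. Least squares gives
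$$L^*(f)=1-\frac1{C^2}\sum_c\mu_c^\top\Sigma^\dagger\mu_c=1-\frac{\operatorname{tr}H}C,$$
so $\|H\|_F^2/C\le\operatorname{tr}H/C=1-L^*(f)$.

The range of $\Lambda$ lies in that of $\Sigma$, so
$$\langle\Sigma,H\rangle=\operatorname{tr}\Lambda=\mathbb E[f(x)^\top\mu_y]\ge a-\sigma'(f).$$
Moreover, $\langle\Sigma-\Sigma_S,H\rangle=\mathbb E[\mathbf 1_{S^c}f(x)^\top Hf(x)]\le\mathbb P(S^c)$. Expanding $\|C\Sigma_S-H\|_F^2\ge0$ now yields
$$C\|\Sigma_S\|_F^2\ \ge\ 2\langle\Sigma_S,H\rangle-\frac{\|H\|_F^2}C\ \ge\ 2\big(a-\sigma'(f)\big)-2\,\mathbb P(S^c)-1+L^*(f).$$
Substituting into (3) gives $Cq'\ge2a-2\sigma'(f)-1+L^*(f)$, as required. ■

## Appendix C. Proofs of Theorem 3 and Corollary 4

Put $g_1=T$, $g_2=\min\{1,T\}$ and $g_3=L^*-2\sigma'$. Fix $f$. For $j=1$ take $k'=k_f$ with degree bound $D=1$. For $j=2,3$ take the kernel and degree bound of Lemma 2(i) and (ii), respectively. Since $\hat k'\le\hat k_f$,
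$$g_j(f)-\hat T(f)\le2(\hat a-a)+C(q'-\hat k').$$
For $s\ge0$, Hoeffding's lemma bounds the log-moment generating function of the first term by $4s^2/(2n)$. Lemma 1 bounds that of the second by $v_js^2/(2n)$, where
$$v_1=10C\big(T(f)+1\big),\qquad v_2=16\sqrt{2C}+\frac{4C}{r-1},\qquad v_3=32+\frac{4C}{r-1}.$$
For $v_1$ we used $Cq\le T(f)+1$. Hölder's inequality gives
$$\log\mathbb E\,e^{s(g_j(f)-\hat T(f))}\le\frac{s^2}{2n}\big(2+\sqrt{v_j}\big)^2.$$

The auxiliary kernel no longer appears, so we can integrate over $f\sim P$. Fix $s>0$. Markov's inequality and the Donsker–Varadhan formula show that, with probability at least $1-\delta$, all $Q$ with $\mathrm{KL}(Q\|P)\le\kappa$ satisfy
$$\mathbb E_Q\,g_j-\hat T(Q)\le\frac Ks+\frac s{2n}\,\mathbb E_Q\big(2+\sqrt{v_j}\big)^2.\tag{4}$$

**The cases $j=2,3$.** Here $v_j$ does not depend on $f$. Optimizing $s$ gives
$$R_j(Q)\le\hat T(Q)+\big(2+\sqrt{v_j}\big)\sqrt{2K/n}.\tag{5}$$
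The theorem follows from $2(2+\sqrt{v_j})^2\le16+4v_j\le144\,\Gamma_j$.

**The case $j=1$.** Take $s=\sqrt{nK/(22C)}$. If $10Cs/n>1$, then $12\sqrt{CK/n}>2$, and the claim is trivial because $R_1\le1$ and $\hat T\ge-1$. Otherwise, (4) and $(2+\sqrt{v_1})^2\le8+2v_1$ give
$$\Big(1-\frac{10Cs}n\Big)T(Q)\le\hat T(Q)+\frac Ks+\frac sn(4+10C).$$
The factor on the left is nonnegative, so $T(Q)$ may be replaced by $R_1(Q)\le T(Q)$. Using $R_1(Q)\le1$ and $4+20C\le22C$, we obtain
$$R_1(Q)-\hat T(Q)\le\frac Ks+\frac{22Cs}n=2\sqrt{22CK/n}\le12\sqrt{CK/n}.$$

**Corollary 4.** Apply (5) with $j=3$ for each $\kappa\in\{1,\dots,n\}$, with confidence parameter $\delta/n$, and take a union bound. If $\mathrm{KL}(Q\|P)\le n$, one of these budgets lies in $[\mathrm{KL}(Q\|P),\mathrm{KL}(Q\|P)+1]$. If $\mathrm{KL}(Q\|P)>n$, the complexity term exceeds $2$ and the bound is trivial. ■

## Appendix D. Proof of Theorem 5

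We use a standard device: with enough independent encoders in the prior, a posterior can select any desired behavior on the sample.

**Lemma 8 (Selecting a sample pattern)** *Let $\xi_1,\dots,\xi_M$ be i.i.d. with a law $\pi$ of full support on a finite set, and let $U$ be uniform on $\{1,\dots,M\}$. If $M$ is large enough, the following holds with probability at least $19/20$. For every law $\pi'$ on that set, there is a distribution $Q$ on $\{1,\dots,M\}$ such that $\xi_\ell\sim\pi'$ when $\ell\sim Q$, and $\mathrm{KL}(Q\|U)\le\mathrm{KL}(\pi'\|\pi)+1$.*

**Proof** By the law of large numbers, for large $M$, with probability at least $19/20$ every value $\xi$ has empirical frequency at least $\pi(\xi)/e$. Draw $\xi\sim\pi'$, and then draw a uniform index $\ell$ with $\xi_\ell=\xi$. The resulting distribution satisfies $Q(\ell)/U(\ell)\le e\,\pi'(\xi_\ell)/\pi(\xi_\ell)$. ■

**The task.** Partition the classes into groups. Let $g(y)$ be a fixed representative of the group of $y$, and let $A$ be the average over classes of the size of their group minus one. We use two partitions:

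- The *coarse* partition has a single group, so $A=C-1$.
- The *fine* partition has groups of sizes between $4$ and $7$, so $3\le A\le6$.

An input is $(y,\omega)$, where $\omega\in\{0,1\}^M$ has i.i.d. Bernoulli$(p)$ coordinates independent of $y$. Both views equal the anchor. For $\ell\le M$, define
$$f_\ell(y,\omega)=\begin{cases}e_{g(y)}&\text{if }\omega_\ell=1,\\ e_y&\text{if }\omega_\ell=0.\end{cases}$$
We say that the input is *merged* in the first case. For these encoders $a=\hat a=1$, and both contrastive kernels are the indicator that two embeddings coincide.

The matrix $\Sigma$ is diagonal. In a group of size $G$, the representative has entry $(1-p+pG)/C$ and the other classes have entry $(1-p)/C$. The squares of these entries sum to $(G+p^2G(G-1))/C^2$. Summing over groups gives
$$Cq=1+Ap^2,\qquad T(f_\ell)=Ap^2.\tag{6}$$

**The posterior.** Let $F$ be the set of sample indices that share both their batch and their group with another index. It depends only on the labels. For the coarse partition $|F|=n$, and for the fine partition $\mathbb E|F|\le n\min\{1,7r/C\}$.

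A point outside $F$ is embedded orthogonally to the rest of its batch, whether or not it is merged. So the batch Gram matrices depend only on the labels and on the bits of the points in $F$.

Let $\xi_\ell\in\{0,1\}^n$ list the $\ell$-th bits of the $n$ sample points. Given $p'\in[0,p]$, apply Lemma 8 with $\pi'$ the product law having rate $p'$ on $F$ and rate $p$ outside $F$. With probability at least $19/20$, we obtain a posterior $Q_{p'}$ with
$$\mathrm{KL}(Q_{p'}\|U)\le|F|\,\mathrm{kl}(p'\|p)+1,\tag{7}$$
where $\mathrm{kl}$ is the binary KL divergence. Under $Q_{p'}$, the batch Gram matrices are distributed as if every sample point were merged independently with probability $p'$. For $p'=0$, they are exactly those of $f^\circ$.

For $j\in\{1,2\}$, we will use
$$\varepsilon=\min\Big\{1,\sqrt{\Gamma_j\kappa/(1200n)}\Big\},\qquad p'=(1-\varepsilon)p,\qquad p\le1/\sqrt3.$$
Bounding the KL divergence by the $\chi^2$-divergence gives $\mathrm{kl}(p'\|p)\le p\varepsilon^2/(1-p)\le3p\varepsilon^2$.

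**The case $j=1$.** Use the coarse partition, $p=1/\sqrt3$ and $w=3/(C-1)\le\min\{1,4/C\}$. With $\delta_{f^\circ}$ the point mass at $f^\circ$, set
$$P=\tfrac12\delta_{f^\circ}+\tfrac12U,\qquad Q=(1-w)\delta_{f^\circ}+wQ_{p'}.$$
By (6), $T(Q)=w(C-1)/3=1$, so $R_1(Q)=1$. Convexity of the KL divergence and (7) give
$$\mathrm{KL}(Q\|P)\le\log2+w\big(\sqrt3\,n\varepsilon^2+1\big)\le2+7n\varepsilon^2/C\le\kappa.$$

**The case $j=2$.** Take $P=U$, $Q=Q_{p'}$ and $p=A^{-1/2}$. By (6), every $f_\ell$ has $T=1$, so $R_2(Q)=1$.

- If $r\ge\sqrt C$, use the coarse partition. Then $p|F|\le2n/\sqrt C\le4n/\Gamma_2$.
- If $r<\sqrt C$, use the fine partition. Then $p\,\mathbb E|F|\le7nr/(\sqrt3\,C)\le10n/\Gamma_2$.

By Markov's inequality, $p|F|\le200n/\Gamma_2$ with probability at least $19/20$. Together with (7), this shows that with probability at least $9/10$,
$$\mathrm{KL}(Q\|P)\le1+600n\varepsilon^2/\Gamma_2\le1+\kappa/2\le\kappa.$$

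**The case $j=3$.** Here $n\le\Gamma_3\kappa/1200$. Use the fine partition, $p=19/20$, $P=U$ and $Q=Q_0$. We have $\mathrm{kl}(0\|p)=\log20\le3$ and $\mathbb E|F|\le14n/\Gamma_3$. By Markov's inequality and (7), with probability at least $9/10$,
$$\mathrm{KL}(Q\|P)\le1+840n/\Gamma_3\le1+0.7\kappa\le\kappa.$$

Condition on an input being merged and on its group. Its embedding is then constant, while its label is uniform on at least four values. Hence $L^*(f_\ell)\ge3p/4$. Since $x^+=x$ and $\|\mu_y\|\ge p$,
$$\sigma'(f_\ell)=1-\mathbb E\|\mu_y\|^2\le1-p^2\le1/10.$$
Therefore $R_3(Q)\ge0.7125-0.2>1/2$.

**Parts (a) and (b).** If $n\le\Gamma_j\kappa/1200$, then $p'=0$ in all three cases, which proves (a). In this range $\hat T(Q)=\hat T(f^\circ)$. The variable $\hat T(f^\circ)+1$ is nonnegative and has mean $1$, so $\hat T(f^\circ)\le1/4$ with probability at least $1/5$. Intersecting with the event in (a) proves (b).

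**Part (c).** Now $\varepsilon<1$. Define a kernel $\tilde k(y,y')$ on labels as follows. For $j=2$, it is the probability that two inputs with these labels receive the same embedding when each is merged independently with probability $p'$. For $j=1$, it is $w$ times this probability plus $(1-w)\mathbf 1\{y=y'\}$.

Let $Y$ be $C$ times the batch average of $\tilde k$, minus one. It is a function of the labels, and $\hat T(Q)=Y$ whenever the construction of $Q$ succeeds. By (6) with $p'$ in place of $p$,
$$\mathbb E\,Y=(1-\varepsilon)^2\le1-\varepsilon,$$
and $\tilde k$ has mean at most $2/C$. Its degree is at most $1$ for $j=1$, and at most $\sqrt{2/C}$ for $j=2$ by (1). Letting $s\to0$ in Lemma 1 gives
$$\operatorname{Var}Y\le23\,\Gamma_j/n=27600\,\varepsilon^2/\kappa\le\varepsilon^2/4.$$
By Cantelli's inequality, $Y\le1-\varepsilon/2$ with probability at least $1/2$. Hence, with probability at least $1/2-1/10$, the posterior exists, respects the budget, and satisfies
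$$R_j(Q)-\hat T(Q)\ge\varepsilon/2\ge\tfrac1{70}\sqrt{\Gamma_j\kappa/n}.\qquad■$$

## Appendix E. Proof of Proposition 7

At $\lambda=1$, the empirical BT loss is $-2\beta\hat a+\beta^2d$ plus the batch average of
$$\tfrac12\big[(u^\top v)(u^{+\top}v^+)+(u^\top v^+)(u^{+\top}v)\big].$$
The population loss of a fixed encoder is the expectation of its empirical loss.

Let the augmentation append $M$ fresh uniform signs to the anchor. Let $f_\ell$ return the $\ell$-th sign times $e_1$, and let $P$ be uniform on these encoders. The two embeddings of a pair are independent and centered, so $\mathcal L_{\rm BT}(f_\ell)=\beta^2d$ for every $\ell$.

Write $s_i=f_\ell(x_i)^\top f_\ell(x_i^+)\in\{\pm1\}$. The contrastive term of a batch $\{i,i'\}$ equals $s_is_{i'}$. The patterns $(s_1,\dots,s_n)$ are i.i.d. over $\ell$, with the uniform law $\pi$.

Let $\varepsilon=\min\{1,\sqrt{\kappa/n}\}$, and let $\pi'$ have density $\prod_{\{i,i'\}}(1-\varepsilon s_is_{i'})$ with respect to $\pi$, where the product runs over the batches. Under $\pi'$, each $s_i$ is centered and each batch product has mean $-\varepsilon$. Moreover, $\mathrm{KL}(\pi'\|\pi)\le n\varepsilon^2/2$.

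With probability at least $19/20$, Lemma 8 gives a posterior with $\mathrm{KL}(Q\|P)\le\kappa/2+1\le\kappa$ and $\hat{\mathcal L}_{\rm BT}(Q)=\beta^2d-\varepsilon$. Dividing the gap $\varepsilon$ by $\beta=1/C$ completes the proof. ■
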